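# ORDER-PRESERVING REGRESSION FOR CURVES OF UNEQUAL SMOOTHNESS, WITH APPLICATION TO CONDITIONAL DISTRIBUTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Short title.* Ordered Curves of Unequal Smoothness.

## Abstract

When responses $Y_{ti}$ increase with a level $t$, so do the regression curves $g_t(x)=E(Y_{ti}|X_i=x)$, and their estimators should not cross. Hall and Müller (2003) achieved this at the optimal uniform rate for one covariate and polynomially many curves, all twice differentiable. We find the optimal rate when the curves are not equally smooth.

We assume a known compact convex design region in $\mathbb R^d$, a design density that is bounded below and has two bounded derivatives, and bounded conditional second moments. There may be two levels or a continuum. Suppose all curves have Hölder smoothness $\alpha\ge0$, while the curve of interest, which is not identified in advance, has positive smoothness $\beta\ge\alpha$. We determine, up to constants, the minimax error of order-preserving estimators at every point of the region. In the relative interior of a face of codimension $k$ of a polytope it is $n^{-1/\{2+k/\nu+(d-k)/\tau\}}$, where $\nu$ and $\tau$ are the medians of $(\alpha,\beta,1)$ and $(\alpha,\beta,2)$. A smooth boundary corresponds to $k=1$.

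Given a bound for the constants in the assumptions, one estimator attains these rates, with $n/\log n$ in place of $n$, simultaneously at all levels and points and for all exponents up to a chosen maximum. At a smooth boundary, when $d\ge2$ and $1<\alpha<\min(\beta,2)$, its rate is polynomially faster than the rate of the roughest curve, which is what monotone corrections of local polynomial estimators guarantee. It is then also polynomially faster than the minimax rate of linear smoothers with nonnegative weights.

*Key words:* Adaptation, boundary effect, conditional distribution, convex body, minimax rate, monotonicity, non-crossing curves.

## 1. Introduction

*1.1. Ordered regression curves of unequal smoothness.* Consider data sets $\mathcal X_t=\{(X_i,Y_{ti}):1\le i\le n\}$, indexed by levels $t\in\mathcal T\subseteq\mathbb R$, in which each individual's response is nondecreasing in $t$. The curves $g_t(x)=E(Y_{ti}|X_i=x)$ inherit this order, and estimators that do likewise are called *order-preserving*. The leading example is $Y_{ti}=I(Z_i\le t)$, where $g_t(x)$ is the conditional distribution function $F(t|x)$.

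Hall and Müller (2003, Theorems 2.1 and 3.3) constructed an order-preserving estimator on a design interval, with bandwidth $h$, whose error is almost surely
$$O\{(nh)^{-1/2}(\log n)^{1/2}+h^2\},\tag{1.1}$$
uniformly in $t$ and $x$, endpoints included. They assumed a smooth positive design density, exponential moments, polynomially many levels, and two bounded derivatives for *every* curve.

The last assumption fails in simple models. If $Z=m(X)+\epsilon$ with uniform errors, then $F(t|\cdot)$ typically has kinks when $t$ meets the edge of the conditional support, although it may be very smooth for central $t$. An atom whose position depends on $x$ produces jumps. In the absence of an order constraint, the rough curves need not affect estimation of the smooth ones. We ask what remains possible when the order must be kept.

*1.2. Existing order-preserving methods.* One approach uses common nonnegative weights, as in the Nadaraya–Watson estimator and its adjusted form (Hall, Wolff and Yao, 1999). The error for one curve is then unaffected by the others, but the boundary bias is of first order (Hall and Müller, 2003, Theorem 3.1).

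The other approach corrects an unconstrained estimator. Corrections include monotone envelopes (Mukarjee and Stern, 1994; Daouia and Park, 2013), rearrangement (Chernozhukov, Fernández-Val and Galichon, 2009) and isotonic regression (Westling, van der Laan and Carone, 2020). None of these increases the largest error over the levels to which it is applied. Das and Politis (2020) give a related correction at boundary points. Uniform theory for unconstrained local polynomial estimators of conditional distributions and densities, up to the boundary, is given by Xie (2023) and Cattaneo et al. (2024).

For a family of smoothness $\alpha$, the second approach yields the rate $(\log n/n)^{\alpha/(2\alpha+d)}$, which is optimal for the largest error (Stone, 1982). This guarantee assigns to every curve the rate of the roughest. Westling et al. also prove asymptotic equivalence of corrected and uncorrected estimators, but under strict monotonicity and equicontinuity conditions, which we do not impose. We know of no earlier determination of the best rate for an individual member of an ordered family whose smoothness varies.

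*1.3. The optimal rate.* We show that the rate at $x$ is governed by the ellipsoids that fit inside the design region and are centred close to $x$. Under the design and moment conditions (C) of section 3, Theorem 3.1 gives a lower bound for all order-preserving estimators. Theorem 3.2, our main result, shows that one estimator attains this bound everywhere, at confidence levels such as $1-n^{-2}$. It needs an upper bound for the constants in the assumptions and for the smoothness exponents, but not the exponents themselves.

The case of one covariate and common smoothness 2 gives the optimal form of (1.1). The results also show why common smoothness matters there. If the other curves are only Lipschitz, the minimax rate for a twice differentiable curve at an endpoint is $n^{-1/3}$ rather than $n^{-2/5}$. In higher dimensions there are new rates, faster than those supplied by either approach in section 1.2; see section 4.2.

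## 2. Methodology

The design region $\mathcal I\subset\mathbb R^d$ is known, compact and convex, with nonempty interior. Write $\mathcal B$ for the closed unit ball and "med" for the median of three numbers. Fix an integer $p\ge2$, the greatest smoothness to be exploited. A number $\lambda\in[2,n]$ sets the confidence level $1-e^{-\lambda}$.

**The basic step.** Let $G_t$ be nondecreasing in $t$, and let $H_t$ be any bounded function of $t$, called a *pilot*. To *update $G$ by $H$* is to replace $G_t$ by
$$G_t^+=\operatorname{med}(\underline H_t,G_t,\overline H_t),\qquad \underline H_t=\inf_{s\ge t}H_s,\quad \overline H_t=\sup_{s\le t}H_s.\tag{2.1}$$
These are the envelopes mentioned in section 1.2; the upper one is the valley-filling of Hall and Müller. Both are nondecreasing, and $\underline H_t\le H_t\le\overline H_t$. Consequently,
$$G^+\text{ is nondecreasing},\quad \underline H_t\le G_t^+\le\overline H_t,\quad G_t^+\text{ lies between }G_t\text{ and }H_t.\tag{2.2}$$
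Thus a nearly monotone pilot overrides the current estimate. A pilot that is accurate at level $t$ cannot spoil the estimate there, however poor it is at other levels.

**Windows and kernels.** A *window* is a possibly degenerate ellipsoid $W=z_W+A\mathcal B$, where $A$ is symmetric and nonnegative definite. Its semi-axes $e_1,\dots,e_d$ are the eigenvalues of $A$. Let $\mu_W$ be the law of $z_W+AU$, with $U$ uniform on $\mathcal B$, and put
$$v(W,a)=\prod_{j=1}^d\max(e_j,a),\qquad \mathcal W_x(\delta,b)=\{W:\ W\subseteq\mathcal I\cap(x+b\mathcal B),\ |z_W-x|\le\delta\}.$$

For $y\in\mathcal I$ and $0<a\le1$, let $k_a(y,\cdot)$ be the local linear equivalent kernel. It is the unique function that is affine on $\mathcal I\cap(y+a\mathcal B)$, vanishes elsewhere, and satisfies $\int k_a(y,z)\ell(z)\,dz=\ell(y)$ for all affine $\ell$. For $W\subseteq\mathcal I$ define
$$K_{W,a}(z)=\int k_a(y,z)\,\mu_W(dy).$$
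For nondegenerate $W$, let $K_{W,0}$ be the uniform density on $W$. Averaging local linear fits is related to the double smoothing of He and Huang (2009). Here it confines extrapolation to the short scale $a$, while the averaging over $W$ is positive.

**The estimator at a given accuracy.** Choose a grid of $O(n^d)$ points in $\mathcal I$ such that each $x\in\mathcal I$ is within $1/n$ of its nearest grid point $x'$. Given $(\lambda/n)^{1/2}\le\delta\le1$, define $h$ by
$$nh^d\delta^2=\lambda,\qquad\text{so that}\quad h\le1\quad\text{and}\quad |x-x'|\le\min(h,\delta).\tag{2.3}$$
Put $Y_{ti}^\delta=\operatorname{med}(-1/\delta,Y_{ti},1/\delta)$. Truncation keeps the order, and is a standard device for heavy tails (e.g. Bubeck, Cesa-Bianchi and Lugosi, 2013).

For each radius $b\in\{h,2h,4h,\dots\}$ with $b\le4$, choose a pair $(W,a)$ that
$$\text{minimizes }a\ge0\quad\text{subject to}\quad W\in\mathcal W_{x'}(2\delta,b),\quad v(W,a)\ge h^d.\tag{2.4}$$
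The pair $(\{x'\},h)$ is feasible, so by compactness a minimizer exists and has $a\le h$. The choice does not involve the data. Define the pilot
$$N_t^b=\sum_iK_{W,a}(X_i)Y_{ti}^\delta\Big/\sum_iK_{W,a}(X_i).\tag{2.5}$$
A further pilot $L_t$ is the value at $x'$ of the least squares polynomial of degree at most $p-1$ fitted to the pairs $(X_i,Y_{ti}^\delta)$ with $|X_i-x'|\le h$. If a denominator vanishes, or the fit is not unique, replace that pilot by $n^{-1}\sum_iY_{ti}^\delta$.

Start from $G_t=n^{-1}\sum_iY_{ti}^\delta$. Update by the pilots $N^b$ in decreasing order of $b$, and lastly by $L$. Call the result $\tilde g_t^\delta(x)$.

**Adaptation.** Fix $\kappa\ge1$ and put $\delta_j=2^j(\lambda/n)^{1/2}$. Start from $G_t=n^{-1}\sum_iY_{ti}$. For $j=0,1,\dots$, as long as $\delta_j\le1/\kappa$, replace $G_t$ by
$$\operatorname{med}\{\tilde g_t^{\delta_j}(x)-\kappa\delta_j,\ G_t,\ \tilde g_t^{\delta_j}(x)+\kappa\delta_j\}.\tag{2.6}$$
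Finally set $\hat g_t(x)=\operatorname{med}(-\kappa,G_t,\kappa)$. This is a variant of Lepski's (1990) method, in the confidence interval form of Goldenshluger and Nemirovski (1997). We project successively on the intervals because selecting a bandwidth separately for each $t$ could destroy the order.

**Theorem 2.1.** *For every sample of ordered responses and every $x\in\mathcal I$, both $\tilde g_t^\delta(x)$ and $\hat g_t(x)$ are nondecreasing in $t$. If $Y_{t1}=\dots=Y_{tn}=y\in[-1,1]$ at some level $t$, then both equal $y$ at that level.*

## 3. Theoretical Properties

Fix $M\ge\max(|\mathcal I|,1/|\mathcal I|)$, where $|\mathcal I|$ denotes volume. For $0<\beta\le p$, call $g$ *$\beta$-smooth at* $y\in\mathcal I$ if some polynomial $Q$, of degree less than $\beta$ and with coefficients bounded by $M$, satisfies
$$|g(z)-Q(z-y)|\le M|z-y|^\beta\quad\text{for all }z\in\mathcal I.$$
Call $g$ *$\beta$-smooth* if this holds at every $y$. Members of the usual Hölder classes have this property for suitable $M$. By convention every function is 0-smooth. Our conditions are as follows.

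**(C)** The pairs $(X_i,Y_{\cdot i})$ are independent copies of $(X,Y_\cdot)$, and $t\mapsto Y_t$ is nondecreasing and right-continuous on $\mathcal T$. The density $f$ of $X$ vanishes off $\mathcal I$, and on $\mathcal I$ it is 2-smooth and at least $1/M$. Finally, $E(Y_t^2|X=x)\le M$ for all $t$ and $x$.

Conditional moments are computed from a regular conditional distribution, so $g_t(x)$ is nondecreasing in $t$ for every $x$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\mathcal I$, $M$ and $p$.

An *exponent pair* $(\alpha,\beta)$ satisfies $0\le\alpha\le\beta\le p$ and $\beta>0$. Write $\gamma=\min(\beta,2)$, interpret $\delta^{1/0}$ as 0, and define
$$V_x(\delta)=\max\{v(W,\delta^{1/\alpha}):W\in\mathcal W_x(\delta,\delta^{1/\gamma})\},$$
$$\rho_x(\alpha,\beta)=\inf\{\delta\in(0,1]:n\delta^2V_x(\delta)\ge\lambda\},\tag{3.1}$$
with $\inf\emptyset=1$. The function $V_x$ is nondecreasing and at most 1, so $\rho_x\ge(\lambda/n)^{1/2}$.

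The windows in this definition are ones over which a $\beta$-smooth curve can be averaged with bias $O(\delta)$. Smoothness of the other curves allows each short axis to be lengthened to $\delta^{1/\alpha}$. Section 4 evaluates $\rho_x$ explicitly.

*3.1. Limits on all order-preserving estimators.* The following bound applies even to estimators that know $\alpha$, $\beta$ and $f$.

**Theorem 3.1.** *Let $x\in\mathcal I$, let $(\alpha,\beta)$ be an exponent pair, and let $s<t$ belong to $\mathcal T$. For any order-preserving estimator $\check g$ there are a distribution satisfying (C) and a level $u\in\{s,t\}$ such that all curves are $\alpha$-smooth, $g_u$ is $\beta$-smooth, and*
$$P\{|\check g_u(x)-g_u(x)|\ge c\rho_x(\alpha,\beta)\}\ge\tfrac14e^{-\lambda/4}>e^{-\lambda}.$$
*The responses may be taken to be indicators $I(Z\le\cdot)$.*

Any smoother that is nondecreasing in each response, whether linear or not, is order-preserving when applied separately to each $\mathcal X_t$. Its worst-case error for a single $\beta$-smooth regression is therefore at least $c\rho_x(0,\beta)$, in the sense of Theorem 3.1.

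*3.2. Properties of the proposed estimators.*

**Theorem 3.2.** *There is a constant $\kappa_0=\kappa_0(\mathcal I,M,p)$ with the following property. Assume (C), $\kappa\ge\kappa_0$ and $\lambda\ge\log n$. With probability at least $1-e^{-\lambda}$,*
$$|\hat g_t(x)-g_t(x)|\le4\kappa^2\rho_x(\alpha,\beta)\tag{3.2}$$
*simultaneously for all $t\in\mathcal T$, $x\in\mathcal I$ and exponent pairs such that every curve is $\alpha$-smooth and $g_t$ is $\beta$-smooth at $x$. If $\lambda=2\log n$, then almost surely this holds for all large $n$.*

The choice $\alpha=0$ is always available and asks no smoothness of the other curves. For $\alpha>0$, the proof uses their smoothness only at points within $5(2\rho_x)^{1/\gamma}$ of $x$. If $M$ is unknown, one may let $\kappa$ diverge arbitrarily slowly.

The next result gives the direct counterpart of (1.1), and removes the restriction on $\lambda$ at a single point.

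**Theorem 3.3.** *Assume (C), and that every curve is $\alpha$-smooth.*

*(i) If $0<\alpha\le p$, $\lambda\ge\log n$ and $(\lambda/n)^{1/2}\le\delta\le c$, then with probability at least $1-e^{-\lambda}$,*
$$\sup_{t\in\mathcal T}\sup_{x\in\mathcal I}|\tilde g_t^\delta(x)-g_t(x)|\le C\{(nh^d)^{-1/2}\lambda^{1/2}+h^\alpha\}.$$

*(ii) Given $x$, an exponent pair $(\alpha,\beta)$ and any $\lambda\in[2,n]$, there is an order-preserving estimator $\check g$, depending on these quantities and $M$, such that with probability at least $1-e^{-\lambda}$,*
$$|\check g_t(x)-g_t(x)|\le C\rho_x(\alpha,\beta)$$
*for all $t$ for which $g_t$ is $\beta$-smooth at $x$.*

When $\mathcal T$ has at least two elements, Theorems 3.1 and 3.3(ii) identify $\rho_x(\alpha,\beta)$, up to constants, as the minimax error at confidence $1-e^{-\lambda}$. Rates quoted without a logarithm refer to fixed $\lambda$.

Part (i), with $d=1$, $\alpha=2$ and $\lambda=2\log n$, yields (1.1). It needs no knowledge of $M$ and no restriction on the number of levels, and it uses second rather than exponential moments.

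Our moment bound is conditional on $X$, whereas Hall and Müller state theirs unconditionally. Some conditional bound is needed for their estimator too. If $X$ is uniform on $[0,1]$ and $Y_t=\pm\log X$ with a random sign, then exponential moments exist near zero, but a kernel estimator at 0 has standard deviation of order $(nh)^{-1/2}\log(1/h)$.

*3.3. Application to distribution and quantile functions.* Take $\mathcal T=\mathbb R$ and $Y_{ti}=I(Z_i\le t)$, and write $\hat F(t|x)=\hat g_t(x)$. Only the design assumption in (C) needs to be checked.

All pilots and envelopes are right-continuous step functions with jumps only at the $Z_i$, and hence so is $\hat F(\cdot|x)$. By Theorem 2.1 it increases from 0 to 1, so it is a distribution function for every sample. It satisfies (3.2), and Theorem 3.1 shows that no proper distribution function estimator has a better worst-case rate at that confidence level.

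The associated quantile curves do not cross. Assume the conditions of Theorem 3.2, with all curves $\alpha$-smooth, and let $F(\xi|x)=q$. Suppose that for some $m>0$, whenever $|t-\xi|\le\epsilon$, we have $|F(t|x)-q|\ge m|t-\xi|$ and $F(t|\cdot)$ is $\beta$-smooth at $x$. If $\Delta=5\kappa^2\rho_x/m\le\epsilon$, then (3.2) gives
$$\hat F(\xi-\Delta|x)<q<\hat F(\xi+\Delta|x).$$
Thus $|\hat F^{-1}(q|x)-\xi|\le\Delta$ on the same event. We do not claim that this quantile bound is optimal.

## 4. Illustrations of the optimal rate

Put $\nu=\operatorname{med}(\alpha,\beta,1)$, $\tau=\operatorname{med}(\alpha,\beta,2)$ and
$$R_k=(\lambda/n)^{1/\{2+k/\nu+(d-k)/\tau\}},\qquad0\le k\le d.$$

**Proposition 4.1.** *Fix an exponent pair and let $\lambda/n\to0$.*

*(i) For every $\mathcal I$, $\sup_x\rho_x=O(R_d)$, and $\rho_x\asymp R_0$ at each interior point.*

*(ii) If $\mathcal I$ is a polytope and $x$ is a fixed point in the relative interior of a face of codimension $k$, then $\rho_x\asymp R_k$.*

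*(iii) If $\mathcal I$ has a smooth boundary, in the sense that it is a union of balls of a fixed positive radius, then $\rho_x\asymp R_1$ at each boundary point, and $\sup_x\rho_x\asymp R_1$.*

*4.1. A design interval.* Let $d=1$ and $\beta=2$. The interior rate is $n^{-2/5}$ for every $\alpha$. The endpoint rate is $n^{-1/3}$ for $\alpha\le1$, and $n^{-\alpha/(2\alpha+1)}$ for $1\le\alpha\le2$.

To see how error passes between curves, take a uniform design on $[0,1]$ and
$$g_1(y)=\tfrac12-\tfrac12(y-2h/3)_+,\qquad g_2(y)=\tfrac12.$$
With a uniform kernel of bandwidth $h$, the local linear equivalent kernel at 0 is $4-6u$ on $[0,1]$. The population fit to $g_1$ at 0 is therefore $\frac12+h/27$. Valley-filling and sorting pass this entire excess to the constant curve, and isotonic regression passes half of it. For $h\asymp n^{-1/5}$ the excess is of order $n^{-1/5}$. By contrast, with $\lambda=2\log n$, (3.2) bounds the error of $\hat g_2(0)$ by a multiple of $(\log n/n)^{1/3}$.

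*4.2. Several covariates.* Let $1\le k\le d-1$ and $1<\alpha<\gamma$. Then $\nu=\alpha$, $\tau=\gamma$ and
$$\frac k\alpha+\frac{d-k}\gamma<\min\Big\{\frac d\alpha,\ k+\frac{d-k}\gamma\Big\}.$$
Hence $\rho_x(\alpha,\beta)$ is polynomially smaller than both $\rho_x(\alpha,\alpha)$ and $\rho_x(0,\beta)$. For example, at the edge of a disc, with $\alpha=3/2$ and $\beta=2$, the rates are as follows.

| Estimator or benchmark | Rate |
|---|---|
| Lower bound for monotone smoothers applied separately | $n^{-2/7}$ |
| Roughest-curve guarantee for corrected local polynomials | $n^{-3/10}$ |
| Optimal order-preserving estimator | $n^{-6/19}$ |
| Optimal estimator when crossing is allowed | $n^{-1/3}$ |

## 5. Theoretical arguments

Shrinking a fixed inscribed ball towards $y$ shows that, for some $c_0>0$,
$$\mathcal I\cap(y+a\mathcal B)\text{ contains a ball of radius }c_0a\qquad(y\in\mathcal I,\ 0<a\le1).\tag{5.1}$$
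"Smooth with constant $C$" means that $C$ replaces $M$ in the definition. Since $\mathcal I$ is bounded, a $\beta$-smooth function is $\alpha$-smooth with constant $C$ for all $\alpha\le\beta$.

*5.1. Proof of Theorem 2.1.* The starting values are nondecreasing in $t$, and every step takes the median of three nondecreasing functions. If all responses at level $t$ equal $y\in[-1,1]$, truncation does not alter them, and all starting values and pilots equal $y$ at that level. By (2.2), $\tilde g_t^\delta(x)=y$. Neither (2.6) nor the final step then moves $G_t$. ∎

*5.2. Proof of Theorem 3.1.* Take $x=0$ without loss of generality. The following lemma is a penalized form of John's (1948) extremal ellipsoid argument.

**Lemma 5.1.** *For $\delta,b\in(0,1]$ there are a nondegenerate window $z+A\mathcal B\in\mathcal W_0(\delta,b)$ and a vector $\theta$, with $|\theta|\le d/\delta$, such that*
$$|A^{-1}y|\le2d\max(1,|y|/b)+\theta^Ty\quad\text{for all }y\in\mathcal I.\tag{5.2}$$

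*Proof.* Let $D=\mathcal I\cap b\mathcal B$. The pairs $(z,A)$ with $z+A\mathcal B\subseteq D$, where $A$ is any real $d\times d$ matrix, form a compact convex set. Maximize
$$|\det A|\exp\{-d|z|^2/(2\delta^2)\}$$
over this set. By (5.1) the maximizing $A$ is nonsingular. Replacing it by $(AA^T)^{1/2}$, we may take it symmetric and positive definite.

Put $\theta=dz/\delta^2$. Differentiating the logarithm of the criterion towards any feasible $(z_1,A_1)$ gives
$$\operatorname{tr}(A^{-1}A_1)\le d+\theta^Tz_1-d|z|^2/\delta^2.$$
The choice $(0,0)$ yields $|z|\le\delta$, and hence $|\theta|\le d/\delta$.

For $y\in D$ and a unit vector $u$, the pair $(y/2,yu^T/2)$ describes the segment from 0 to $y$, and so is feasible. Thus $u^TA^{-1}y\le2d+\theta^Ty$, which proves (5.2) on $D$. For $y\in\mathcal I\setminus D$, apply this to $by/|y|\in D$ and multiply by $|y|/b$. ∎

Now put $\delta=\rho_0(\alpha,\beta)/2$, $a=\delta^{1/\alpha}$ and $b=\delta^{1/\gamma}$. By (3.1), $\delta^2V_0(\delta)<\lambda/n$.

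If $\beta>1$, take $W=z+A\mathcal B$ and $\theta$ from the lemma. If $\beta\le1$, take $\theta=0$ and let $W=z+A\mathcal B$ be a ball of radius $c_0b$ in $\mathcal I\cap b\mathcal B$. It belongs to $\mathcal W_0(\delta,b)$ because $b\le\delta$. In both cases define
$$q(y)=\frac{\theta^Ty}{2d}+\Big(\frac{|y|}b\Big)^\gamma,\qquad \zeta(y)=\delta\{1-q(y)\}=\delta-\frac{\delta\,\theta^Ty}{2d}-|y|^\gamma.$$

With $C_0=\max(4d,1/c_0)$, we have on $\mathcal I$
$$\zeta\le2\delta,\qquad\text{and}\quad\zeta\le0\ \text{ outside }C_0A\mathcal B.\tag{5.3}$$
This is immediate for $\beta\le1$. For $\beta>1$ it follows from (5.2), which gives $|A^{-1}y|\le2d\{1+q(y)\}$.

The function $\zeta$ is $\beta$-smooth with constant $C$. Indeed, $|\delta\theta|\le d$, and $|y|^\gamma$ is $\gamma$-Hölder if $\gamma\le1$, has a $(\gamma-1)$-Hölder gradient if $1<\gamma<2$, and is a quadratic polynomial if $\gamma=2$. The Hölder constants are bounded uniformly in $\gamma$.

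Fix an infinitely differentiable $\psi$ with $I_{\mathcal B}\le\psi\le I_{2\mathcal B}$. Put $S=C_0(A+a\,\mathrm{Id})$ and $\phi(y)=2\delta\psi(S^{-1}y)$. Since $S\mathcal B\supseteq C_0A\mathcal B$, (5.3) implies $\phi\ge\zeta$ on $\mathcal I$. Moreover,
$$\int\phi^2\le C\delta^2\det S\le C\delta^2v(W,a)\le C\lambda/n.\tag{5.4}$$

If $\alpha>0$, then $\|S^{-1}\|\le1/a$. The Taylor coefficients of $\phi$ of order $j<\alpha$ are therefore at most $C\delta a^{-j}\le C$, and the remainder at displacement $w$ is at most $C\delta(|w|/a)^\alpha=C|w|^\alpha$. So $\phi$ is $\alpha$-smooth with constant $C$.

Let $X$ be uniform on $\mathcal I$, let $Z$ take values in $\{s,t,t+1\}$, and put $Y_u=I(Z\le u)$. Specify two distributions by
$$\begin{aligned}
P_1:&\quad g_s=\tfrac12,& g_t&=\tfrac12+\eta(\phi-\zeta),\\
P_2:&\quad g_s=\tfrac12-\eta\phi,& g_t&=\tfrac12-\eta\zeta.
\end{aligned}$$
For a small constant $\eta>0$ these curves are ordered, lie in $[\frac14,\frac34]$ and are $\alpha$-smooth. Every other curve equals one of them, 0 or 1, and (C) holds. In addition, $g_s$ is $\beta$-smooth under $P_1$, and $g_t$ is $\beta$-smooth under $P_2$.

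The conditional probability of $Z=t$ is the same under both laws. The other two probabilities are at least $\frac14$, and each changes by $\eta\phi$. Bound the Kullback–Leibler divergence for one observation by the chi-squared divergence. By (5.4), the divergence $\mathrm{KL}$ between the two sample laws satisfies
$$\mathrm{KL}\le8n\eta^2|\mathcal I|^{-1}\int\phi^2\le\lambda/4,$$
on reducing $\eta$ if necessary.

For any event $\mathcal A$ we have $P_1(\mathcal A)+P_2(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Take $\mathcal A=\{\check g_s(0)\le\frac12-\frac12\eta\delta\}$. On $\mathcal A$, the error at level $s$ under $P_1$ is at least $\eta\delta/2$. On $\mathcal A^c$, order preservation forces $\check g_t(0)>\frac12-\frac12\eta\delta$. Since $\zeta(0)=\delta$, the error at level $t$ under $P_2$ is then at least $\eta\delta/2$. The theorem follows with $c=\eta/4$. ∎

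*5.3. Proofs of Theorems 3.2 and 3.3.*

**Step 1: Weight functions.** Let $\pi(u)$ be the vector of monomials of degree at most $p-1$, with first entry 1. For $y\in\mathcal I$ and $0<a\le1$, the matrix
$$\int_{\{u\in\mathcal B:\ y+au\in\mathcal I\}}\pi(u)\pi(u)^T\,du\quad\text{has smallest eigenvalue at least }c.\tag{5.5}$$
This follows from (5.1) by compactness, over unit coefficient vectors and balls of radius $c_0$ in $\mathcal B$. The same holds for degree 1, so $|k_a|\le Ca^{-d}$.

The *weight functions at* $(x',\delta)$ are the kernels in (2.5), together with the functions
$$h^{-d}m\{(z-x')/h\}\,I(z\in\mathcal I,\ |z-x'|\le h),$$
where $m$ is a monomial of degree at most $2p-2$. Each weight function $K$ satisfies
$$\sup|K|\le Ch^{-d},\qquad\int|K|\le C.\tag{5.6}$$
Only the first bound, for $K_{W,a}$ with $a>0$, needs an argument. In the principal axes of $W$, the event $|z_W+AU-z|\le a$ confines each $U_j$ to an interval of length at most $2\min(1,a/e_j)$. As $U$ has a bounded density,
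$$|K_{W,a}(z)|\le Ca^{-d}\prod_j\min(1,a/e_j)=C/v(W,a)\le Ch^{-d}.$$

**Step 2: Deviations.**

**Lemma 5.2.** *Assume (C), (2.3) and (5.6). For $u\ge1$, with probability at least $1-e^{-u\lambda}$,*
$$\sup_{t\in\mathcal T}\Big|\frac1n\sum_iK(X_i)Y_{ti}^\delta-\int Kg_tf\Big|\le Cu\delta.\tag{5.7}$$
*The same holds with $Y_{ti}^\delta$ and $g_t$ replaced by 1.*

*Proof.* Put $\Lambda=\sup_t|Y_t|$. By monotonicity, $\Lambda$ is the larger of the absolute values of $\inf_tY_t$ and $\sup_tY_t$. Fatou's lemma gives $E(\Lambda^2|X)\le2M$. Since $f\le M$, the class $\{K(X)Y_t^\delta\}$ has envelope $|K(X)|\Lambda$ with second moment $\sigma^2\le Ch^{-d}$. Its members are bounded by $B=Ch^{-d}/\delta$.

The function $m(t)=E\{K(X)^2\Lambda Y_t^\delta\}$ is nondecreasing, with values in $[-\sigma^2,\sigma^2]$. Partition $\mathcal T$ into at most $1+4\epsilon^{-2}$ sets on which $m$ varies by at most $\epsilon^2\sigma^2/2$. Let $Y^-$ and $Y^+$ be the infimum and supremum of $Y_t^\delta$ on one such set. They are limits along deterministic monotone sequences of levels, so
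$$E\{K^2(Y^+-Y^-)^2\}\le2E\{K^2\Lambda(Y^+-Y^-)\}\le\epsilon^2\sigma^2.$$
The minimum and maximum of $KY^-$ and $KY^+$ form a bracket. Hence the $L_2$ bracketing numbers satisfy $N_{[\,]}(\epsilon\sigma)\le1+4\epsilon^{-2}$.

Let $D=\sup_t|n^{-1}\sum_iK(X_i)Y_{ti}^\delta-E\{K(X)Y_t^\delta\}|$. Right-continuity reduces this to a countable supremum. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) gives
$$ED\le Cn^{-1/2}\sigma\int_0^1\{1+\log N_{[\,]}(\epsilon\sigma)\}^{1/2}d\epsilon\le C\sigma n^{-1/2}.$$

For a countable class bounded by $B$, with second moments at most $\sigma^2$, Talagrand's inequality (Bousquet, 2002) gives
$$D\le C\{ED+\sigma(w/n)^{1/2}+Bw/n\}$$
with probability at least $1-e^{-w}$. With $w=u\lambda$, the right side is at most $Cu\delta$, by (2.3). Finally $E(|Y_t-Y_t^\delta|\mid X)\le M\delta$, so truncation contributes at most $C\delta$. The constant response 1 is a special case. ∎

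**Step 3: Accuracy of the pilots.** In this step and the next, suppose both forms of (5.7) hold, with $u\le C$, for the weight functions at $(x',\delta)$. Suppose also that $\delta\le c$, for a sufficiently small $c<1$. All $O(\cdot)$ terms have constants depending only on $\mathcal I,M,p$.

The pilot $L_s$ is the first coordinate of $\hat\Gamma^{-1}\hat w_s$, where $\hat\Gamma$ and $\hat w_s$ are the matrix and right side of the normal equations in the basis $\pi\{(\cdot-x')/h\}$, divided by $nh^d$. By (5.7), they are within $O(\delta)$ of their bounded population versions $\Gamma$ and $w_s$. By (5.5), $\|\Gamma^{-1}\|\le C$. Thus $\hat\Gamma$ is invertible, and $L_s$ is within $O(\delta)$ of the first coordinate of $\Gamma^{-1}w_s$.

The population fit reproduces polynomials of degree at most $p-1$. If $g_s$ is $\omega$-smooth at $x$, with $0<\omega\le p$ and polynomial $Q$, its value is therefore $Q(x'-x)+O(h^\omega)$. Since $Q(0)=g_s(x)$, (2.3) gives
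$$|L_s-g_s(x)|\le C(\delta+h^\omega).\tag{5.8}$$

Next, if $g_s$ is $\omega$-smooth at $y$ with $\omega>0$, multiplying its expansion by that of $f$ gives an affine $\ell$ such that
$$\ell(y)=g_s(y)f(y),\quad|\nabla\ell|\le C,\quad|g_s(z)f(z)-\ell(z)|\le C|z-y|^{\min(\omega,2)}\ \text{ on }\mathcal I.\tag{5.9}$$

The kernel $K=K_{W,a}$ chosen for radius $b$ vanishes outside $x+3b\mathcal B$. It satisfies $\int K\ell=\ell(z_W)$ for affine $\ell$, and $|z_W-x|\le3\delta$. Suppose $g_t$ is $\beta$-smooth at $x$ and $b\le4\delta^{1/\gamma}$. Then (5.6), (5.9) and the smoothness of $f$ give
$$\int Kg_tf=g_t(x)f(x)+O(\delta),\qquad\int Kf=f(x)+O(\delta).$$
Using (5.7), we conclude that for such $b$,
$$\frac1n\sum_iK(X_i)\ge\frac1{2M},\qquad|N_t^b-g_t(x)|\le C\delta.\tag{5.10}$$

**Step 4: A nearly monotone pilot.** Suppose all curves are $\alpha$-smooth, $g_t$ is $\beta$-smooth at $x$, and $\rho_x(\alpha,\beta)<r\le\delta$. We claim that there is a pilot $H^*$, whose choice depends on neither the data nor $t$, such that

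(a) both envelopes of $H^*$ at level $t$ are within $C\delta$ of $g_t(x)$;

(b) every pilot $H$ used after $H^*$ satisfies $|H_t-g_t(x)|\le C\delta$.

Put $a_0=r^{1/\alpha}$ and $b_0=r^{1/\gamma}$. By (2.3) and (3.1),
$$h^d\le\lambda/(nr^2)\le V_x(r)\le\max(a_0,b_0)^d.\tag{5.11}$$

If $h\le a_0$, then $\alpha>0$ and $h^\alpha\le\delta$. By (5.8), $L$ is uniformly within $C\delta$ of the nondecreasing function $s\mapsto g_s(x)$, and hence so are its envelopes. Take $H^*=L$; then (b) is vacuous.

If $h>a_0$, then (5.11) gives $a_0<h\le b_0$, and so $\alpha<\gamma\le2$. There is a radius $b^*$ in our sequence with $2b_0\le b^*<4b_0$. By (2.3),
$$\mathcal W_x(r,b_0)\subseteq\mathcal W_{x'}(2\delta,b^*).$$
The window attaining $V_x(r)$, paired with $a_0$, is therefore feasible in (2.4). Thus the pair $(W,a)$ chosen for $b^*$ has $a\le a_0$.

We have, uniformly in $s$,
$$\int K_{W,a}\,g_sf=\int g_sf\,d\mu_W+O(\delta).\tag{5.12}$$
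For $a=0$ there is no remainder. For $a>0$ we must have $\alpha>0$. Then (5.9), applied at each $y\in W$, gives $\int k_a(y,\cdot)g_sf=g_s(y)f(y)+O(a^\alpha)$. Since $a^\alpha\le\delta$, integration over $y$ proves (5.12).

The integral on the right of (5.12) is nondecreasing in $s$. The denominator of $H^*=N^{b^*}$ does not depend on $s$, and is bounded below by (5.10). It follows from (5.7) that $H^*$ is uniformly within $C\delta$ of a nondecreasing function. Its envelopes at $t$ are therefore within $2C\delta$ of $H_t^*$, and (5.10) proves (a).

For the later pilots $N^b$, property (b) follows from (5.10). For $L$ it follows from (5.8), because $h^\beta\le h^\gamma\le r\le\delta$. This proves the claim.

By (2.2) and (a), the error at level $t$ is at most $C\delta$ immediately after updating by $H^*$. By (2.2) and (b), it remains so. Hence
$$|\tilde g_t^\delta(x)-g_t(x)|\le C\delta.\tag{5.13}$$

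**Step 5: Completion of the proof of Theorem 3.2.** There are $O(n^d\log^2n)$ weight functions over all grid points and all $\delta_j\le1$. Since $\lambda\ge\log n$, a constant $u$ makes both forms of (5.7) hold for all of them with probability at least $1-e^{-\lambda}$. This event does not depend on $t,x,\alpha,\beta$ or $\kappa$.

Choose $\kappa_0\ge M$ so large that $1/\kappa_0$ is at most the constant $c$ of Step 3, and $\kappa_0$ is at least the constant in (5.13). Write $\rho=\rho_x(\alpha,\beta)$. If $\rho>1/(2\kappa)$, the error is at most $2\kappa\le4\kappa^2\rho$, since $|g_t(x)|\le M^{1/2}\le\kappa$.

Otherwise let $r$ be the first $\delta_j$ exceeding $\rho$. As $\delta_0\le\rho$, we have $r\le2\rho\le1/\kappa$. By (5.13), every interval used in (2.6) with $\delta_j\ge r$ contains $g_t(x)$. Projection on the first of these leaves an error of at most $2\kappa r\le4\kappa\rho$. Projection on an interval containing $g_t(x)$ cannot increase the error, so the remaining steps preserve this bound. This proves (3.2). The almost sure assertion follows from the Borel–Cantelli lemma. ∎

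**Step 6: Proof of Theorem 3.3.** For (i), use the same union bound at the single value $\delta$. By (5.8), $L_s$ is within $C(\delta+h^\alpha)$ of $g_s(x)$ for all $s$ and $x$. The same is true of its envelopes, between which $\tilde g_s^\delta(x)$ lies.

For (ii), if $2\rho_x>c$ the estimator 0 suffices. Otherwise take $r=\delta=2\rho_x$, and use the upper envelope of the pilot $H^*$ from Step 4. The proof of (a) uses (5.7) only for the boundedly many weight functions defining $H^*$. A constant $u$ therefore suffices for every $\lambda\ge2$. ∎

*5.4. Proof of Proposition 4.1.* Here constants in statements about a fixed point may depend on that point. Put $a=\delta^{1/\alpha}$, $b=\delta^{1/\gamma}$ and $w=\min(\delta,b)$. Then
$$\max(a,w)=\delta^{1/\nu},\qquad\max(a,b)=\delta^{1/\tau},\qquad b^2\le w.$$
By (3.1), it suffices to compare $V_x(\delta)$ with $\delta^{k/\nu+(d-k)/\tau}$ for small $\delta$.

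Suppose $\mathcal I$ has $k$ supporting hyperplanes at $x$ with linearly independent inner unit normals $u_i$. Every $z+A\mathcal B\in\mathcal W_x(\delta,b)$ satisfies $|Au_i|\le u_i^T(z-x)\le w$. By the min–max principle, $k$ of its semi-axes are $O(w)$, and the others are at most $b$. This gives the required upper bounds on $V_x$, including the case $k=0$.

For the lower bounds we exhibit windows with $k$ semi-axes of order $w$ and $d-k$ of order $b$. In (i), use $x+b\mathcal B$ at an interior point. For the uniform assertion, use the ball of radius $c_0w$ in $\mathcal I\cap(x+w\mathcal B)$ supplied by (5.1).

In (ii), $\mathcal I-x$ coincides near 0, after rotation, with $\mathcal K\times\mathbb R^{d-k}$, where $\mathcal K\subset\mathbb R^k$ is a cone with nonempty interior. Take a ball of radius $cw$ in $\mathcal K$, lying within $w/2$ of the origin. Its product with the centred ball of radius $b/2$ in $\mathbb R^{d-k}$ contains a suitable ellipsoid.

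In (iii), let the fixed radius be $2R$. Every $x\in\mathcal I$ then lies on the surface of a ball of radius $R$ contained in $\mathcal I$. Choose coordinates in which $x=0$ and this ball is $\{|y|^2\le2Ry_1\}$. Put $\eta=\min(1/3,2R/9)$, and take the ellipsoid with centre $(2\eta w,0,\dots,0)$ and semi-axes $\eta w,\eta b,\dots,\eta b$ along the coordinate directions. On it,
$$|y|\le3\eta b\le b,\qquad|y|^2\le9\eta^2w\le2R\eta w\le2Ry_1.$$
It therefore belongs to $\mathcal W_x(\delta,b)$, and the resulting bound is uniform in $x$. ∎

## 6. Concluding remarks

Preserving order costs nothing in rate when all curves are equally smooth. When they are not, the cost under (C) is given by (3.1). At an interior point a curve can always exploit up to two of its own derivatives, and in directions normal to the boundary up to one. Smoothness beyond these limits improves the minimax rate only as far as the other curves share it.

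Several questions remain open. We have not determined sharp constants. The logarithm obtained in Theorem 3.2 with $\lambda=2\log n$ is necessary at confidence $1-n^{-2}$, but we have not shown that it is always necessary for uniform error at a fixed confidence level. Our upper bounds use the smoothness of the design density, and we do not know whether the same rates hold in every dimension without it. A data-driven choice of $\kappa$, and numerical performance, also remain to be studied.

## References

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

BUBECK, S., CESA-BIANCHI, N. AND LUGOSI, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* **59**, 7711–7717.

CATTANEO, M.D., CHANDAK, R., JANSSON, M. AND MA, X. (2024). Boundary adaptive local polynomial conditional density estimators. *Bernoulli* **30**, 3193–3223.

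CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I. AND GALICHON, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96**, 559–575.

DAOUIA, A. AND PARK, B.U. (2013). On projection-type estimators of multivariate isotonic functions. *Scand. J. Statist.* **40**, 363–386.

DAS, S. AND POLITIS, D.N. (2020). Nonparametric estimation of the conditional distribution at regression boundary points. *Amer. Statistician* **74**, 233–242.

GOLDENSHLUGER, A. AND NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

HALL, P. AND MÜLLER, H.-G. (2003). Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *J. Amer. Statist. Assoc.* **98**, 598–608.

HALL, P., WOLFF, R.C.L. AND YAO, Q. (1999). Methods for estimating a conditional distribution function. *J. Amer. Statist. Assoc.* **94**, 154–163.

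HE, H. AND HUANG, L.-S. (2009). Double-smoothing for bias reduction in local linear regression. *J. Statist. Plann. Inference* **139**, 1056–1072.

JOHN, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, 187–204. Interscience, New York.

LEPSKI, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

MUKARJEE, H. AND STERN, S. (1994). Feasible nonparametric estimation of multiargument monotone functions. *J. Amer. Statist. Assoc.* **89**, 77–80.

STONE, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VAN DER VAART, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

WESTLING, T., VAN DER LAAN, M.J. AND CARONE, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Statist.* **14**, 3032–3069.

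XIE, H. (2023). Uniform convergence results for the local linear regression estimation of the conditional distribution. arXiv:2112.08546.
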